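# THE COST OF LOCALLY INFORMED PIVOT RULES IN STRICTLY CONCAVE PROGRAMMING WITH FEW ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We determine, to within a constant factor in the exponent, how many equality-constrained subproblems the best pivot rule must solve in order to find the optimum of

$$\text{(P)}\qquad \text{Maximize } f(x) \text{ subject to } a_ix+b_i\ge 0,\quad i\in M=\{1,\dots,m\},$$

when at most $d$ constraints are active there and $f$ is known only locally. Throughout, $f$ is differentiable and strictly concave and has an unconstrained maximum, and the $a_i$ are linearly independent.

We use the vocabulary of Geoffrion [7]. A *trial* of $S\subseteq M$ finds the maximizer $x^S$ of $f$ subject to $a_ix+b_i=0$, $i\in S$, and the multipliers $u^S$, which vanish outside $S$ and satisfy $\nabla f(x^S)+\sum u_i^Sa_i=0$. A violated constraint is a *feasibility alarm*, heeded by adding it to $S$. A negative multiplier is an *optimality alarm*, heeded by deleting its index. A set without alarms is *valid* and solves (P). The least number of additions and deletions that make $S$ valid is $d(S)$. Thus $d(\emptyset)=|A|$, where $A$ is the set of *active* constraints, those with positive optimal multipliers.

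Extending Theil and van de Panne [13], Geoffrion showed that heeding the alarms in all possible ways leads from an initial guess $S^o$ to a valid set in $d=d(S^o)$ generations. This can take on the order of $m^d$ trials. He hoped that following a single path of trial sets would be much faster. We settle whether it is, in the worst case, for paths of the kind that the standard active-set methods follow.

Call a set without optimality alarms a *base*. A *pivot rule* is any strategy with three properties.

- **(R1)** Each trial set arises from the one immediately before it by heeding one alarm.
- **(R2)** Feasibility alarms are heeded only at bases.
- **(R3)** The choice depends on $f$ only through its germs (in particular its values and all its derivatives) at the points $x^S$ found so far.

The rule may know $d$ and the constraints, toss coins, and use unlimited memory and computation. Let $N(m,d)$ be the infimum, over all pivot rules starting at $\emptyset$, of the worst expected number of trials on problems with $|A|\le d$.

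**Theorem 1.** *There are absolute constants $\alpha,\beta>0$ such that, for $1\le d\le m$ and $k=\min(d,\sqrt m)$,*

$$\left(\frac{2m}{k^2}\right)^{\alpha k}\le N(m,d)\le\left(\frac{2m}{k^2}\right)^{\beta k}.$$

*The lower bound holds even when the constraints are $x\ge0$ and $f$ is infinitely differentiable and strongly concave.*

In particular $N(m,d)=m^{\Theta(d)}$ for $d\le m^{1/2-\epsilon}$, with $\epsilon>0$ fixed. So the exponent of plain enumeration already has the best order that a pivot rule can attain, and no pivot rule has expected cost $g(d)\,m^{o(d)}$ for any function $g$.

A nearly correct nonempty guess can be of even less use to a pivot rule.

**Theorem 2.** *Suppose that the initial set is a base $S^o$ with $d(S^o)=1$. The worst expected number of trials of the best pivot rule is then $\exp(\Theta(\sqrt m))$, although enumeration needs at most $m+1$ trials.*

Section 2 constructs the difficult examples in a simplified setting, and section 3 turns them into concave programs. Section 4 gives the matching rule and compares the results with earlier work. Section 5 discusses their limits. The propositions and all proofs are collected in the Appendix.

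We write $S+h$ and $S-h$ for the addition and deletion of one index. A *chain* is a family of sets totally ordered by inclusion, and a *zone* is a family closed under taking supersets.

## 2. THE LOWER BOUND UNDER TWO SIMPLIFYING ASSUMPTIONS

In this section we suppose (a) that the alarms may be prescribed at will, subject to two axioms, and (b) that the rule is deterministic while the problem is drawn at random.

### 2.1 Describing a Pattern of Alarms

A *scheme* assigns to each $G\subseteq M$ an *idle set* $D(G)\subseteq M$ and a *value* $V(G)$ in a finite ordered set. Put $B(G)=G\setminus D(G)$, and call $C(G)=G\cup D(G)$ the *closure* of $G$. We require:

- **(S1)** If $G'$ agrees with $G$ outside $D(G)$, then $D(G')=D(G)$ and $V(G')=V(G)$.
- **(S2)** If $G\subseteq G'$ and $G'\not\subseteq C(G)$, then $V(G')>V(G)$.

It follows that $V$ is monotone. A scheme is essentially a nondegenerate LP-type problem [11]. The optimality alarms of $G$ will be $G\cap D(G)$, and its feasibility alarms will be $M\setminus C(G)$.

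By (S1) and (R2), a pivot rule at $G$ must descend to $B(G)$, and it sees no new idle set or value on the way. It therefore produces a *walk*

$$G_{i+1}=B(G_i)+h_i,\qquad h_i\notin C(G_i),$$

where $h_i$ depends on the sets, idle sets and values seen so far. The walk ends when its closure is $M$. As an aid in the proofs we also consider *loose walks*. These may choose any superset of $B(G_i)$ as $G_{i+1}$, on the same information, and may stop at will.

A scheme *avoids* $P$ if no idle set meets $P$. It is *capped at* $c$ if $D(G)\neq\emptyset$ implies $|C(G)|<c$. We use three constructions, with values ordered lexicographically (Lemma 1).

1. The *blank* scheme has $D(G)=\emptyset$ and $V(G)=|G|$.
2. The scheme $\Pi(D,\kappa)$ has $D(G)=D$ if $|G\cup D|$ is below the *ceiling* $\kappa$, and $D(G)=\emptyset$ otherwise. Its value is $(|G\setminus D|,|B(G)|)$.
3. Let $I,J$ be schemes and $Z$ a zone such that $G\in Z$ implies $B_J(G)\in Z$. On $Z$, the *overlay* $I[Z,J]$ has idle set $D_J(G)$ and value $(1,V_J(G))$. Off $Z$, its idle set is $D_I(G)$ if $C_I(G)\notin Z$ and is empty otherwise, and its value is $(0,V_I(G),|B(G)|)$.

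An overlay cannot be distinguished from an overlay with empty zone until some closure of $I$ falls in $Z$.

### 2.2 Constructing a Difficult Scheme

We shall hide a random set $A$ by an overlay on the zone $\{G\supseteq A\}$. A closure of size at most $m/r$ contains $A$ with probability at most $r^{-|A|}$. The task is therefore to keep all closures small for a long time.

This requires forcing the rule to delete constraints. But to delete a fraction of the current set we must make a similar fraction of $M$ idle, and that is far more than the current set contains (compare the sampling lemma [6]). We therefore delete in thin layers, each of which is lifted by the rule's own additions.

Fix integers $\ell\ge1$ and $r\ge10^6$ with $m\ge\ell^2r^{16}$, and put

$$\gamma=r^{-2},\quad q=r^5,\quad L=32r^7,\quad K=10\ell L,\quad v=8r^2K,\quad s=\lfloor m/(2r)\rfloor,\quad p=40m/K.$$

Then

$$s\ge m/(3r),\qquad s\ge32\ell LK,\qquad \ell p+2\le s/4,\qquad 2qv=LK/2. \tag{1}$$

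Put $\omega(\sigma)=(1+\gamma/K)^\sigma$ and $w=\omega(v)$, so that $256\le w<3000$. Finally put $c(t)=s-(\ell-t)LK/2$, which is at least $s/2$ for $0\le t\le\ell$.

For each $P\subseteq M$ we define a random scheme $\Sigma_t(P)$ which avoids $P$ and is capped at $c(t)$. The scheme $\Sigma_0(P)$ is blank. For $t\ge1$ let

$$c_j=c(t-1)+2jv\qquad(j=0,\dots,q),$$

so that $c_q=c(t)$. Start from the blank scheme $I_0$. Obtain $I_j$ from $I_{j-1}$ by overlaying, one after another, $2^m$ independent *gates of band $j$*. Put $\Sigma_t(P)=I_q$.

**Rules for drawing a gate of band $j$.** All choices are independent, and $\varepsilon_j=2^{-m}r^{-3}/\omega(c_j)$.

1. The threshold $\tau$ equals $i$ with probability $\varepsilon_j\gamma(1+\gamma)^{i-1}$, for $i=1,\dots,m$. With the remaining probability $\tau=\infty$, and the gate is *inactive*.
2. Each index belongs to the set $R$ with probability $1/K$.
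3. Each index receives at most one of the labels $1,\dots,L$, each with probability $32K/s$. Let $D_i$ consist of the indices outside $P\cup R$ with label $i$.
4. Each index is marked with probability $1/K$. Let $R_i$ consist of the marked indices of $D_i$.
5. The *inner scheme* $J_{L+1}$ is drawn from $\Sigma_{t-1}(P\cup R\cup R_1\cup\dots\cup R_L)$.

Define the zones

$$Z_0=\{G:|G\cap R|\ge\tau\},\qquad Z_i=\{G:|G\cap(R\cup R_1\cup\dots\cup R_{i-1})|\ge\tau+i\}.$$

With the ceilings $\kappa_i=c_j-(i-1)K$, put

$$J_i=\Pi(D_i,\kappa_i)[Z_i,J_{i+1}]\qquad(i=L,\dots,1).$$

Overlaying the gate on $I$ means forming $I[Z_0,J_1]$. Each of these overlays is permitted, because the overlaid scheme avoids the indices counted by its zone. The scheme $I_j$ avoids $P$ and is capped at $c_j$.

We call $\Pi(D_i,\kappa_i)$ *layer $i$*. Since $Z_i$ counts no index of $D_i$, the overlay on $Z_i$ never empties the idle set of this layer.

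A growing set enters a gate with exactly $\tau$ indices in $R$. Each layer then typically deletes at least $4K$ indices, and is left after about $K$ additions. The walk thus reaches the inner scheme with a smaller set and must grow again. Proposition 1 shows that such excursions seldom expose later gates prematurely. Proposition 2 concludes that each level of the recursion multiplies the expected length by $r$.

### 2.3 An Example

Take $m=8$ and a single gate without ceilings, overlaid on the blank scheme and having a blank inner scheme. Let $R=\{1,2\}$, $\tau=1$, $L=2$, $D_1=\{3,4,5\}$, $D_2=\{6,7,8\}$ and $R_1=\{3\}$. Suppose that the rule has added $3,\dots,8$. It might continue as follows.

| Index added | Position | Resulting base | Feasibility alarms |
|---|---|---|---|
| 1 | layer 1 | 1, 6, 7, 8 | 2 |
| 2 | layer 2 | 1, 2 | 3, 4, 5 |
| 4 | layer 2 | 1, 2, 4 | 3, 5 |
| 3 | inner scheme | 1, 2, 3, 4 | 5, 6, 7, 8 |

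The set has shrunk from seven indices to four, and every missing constraint is violated again.

## 3. DISPENSING WITH THE TWO ASSUMPTIONS

### 3.1 Realizing a Scheme by a Concave Program

Proposition 4 produces, for any scheme, a smooth strongly concave $f$ whose alarms over $x\ge0$ are the prescribed ones. Once the ordered set of values is fixed, the point $x^S$ and the germ of $f$ there depend only on $S$, $D(S)$ and $V(S)$.

All outcomes of our random construction are built by the same sequence of operations, so they share one ordered set of values. The numerical information allowed by (R3) therefore tells the rule nothing beyond what a walk sees.

### 3.2 Admitting Randomized Rules

The bounds of Proposition 3 hold on average over a finite collection of schemes, for each outcome of the rule's coins. Averaging over the coins shows that they hold for the expected cost on at least one fixed scheme. This is Yao's argument [14].

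## 4. THE UPPER BOUND

A *step* adds a violated constraint to a base and then deletes indices by the usual dual ratio test until it reaches another base. It takes at most $m+1$ trials and strictly lowers $f(x^S)$ (Lemma 4).

The following procedure adds only constraints from a given set $F$. It *ends normally* at a base with no alarm in $F$. It is *cut off*, together with all calls beneath it, as soon as a completed step has deleted an index outside $F$.

**Procedure Clear($F$).** If $F=\emptyset$, end normally. Otherwise repeat the following *round*.

1. Draw $i$ uniformly from $1,\dots,\lceil|F|/2\rceil$. Start a list $Q$ with the members of $F$ missing from the current base.
2. While $|Q|<i$, call Clear($Q$). If this call ends normally, end normally. If it is cut off, append to $Q$ the newly deleted members of $F$.
3. Let $h$ be the $i$-th entry of $Q$. It is missing from the current base. Call Clear($F-h$).
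4. If $h$ is not an alarm, end normally. Otherwise take a step with $h$.

The expected number of steps is $\exp(O(\sqrt{|F|}))$ by Proposition 5. For $d>\sqrt m$ we simply call Clear($M$). For $d\le\sqrt m$ we draw a random $F$ of size $d^2$ and call Clear($F$) until it ends normally. We repeat with fresh sets $F$ until the base is valid.

### 4.1 Relation to Earlier Work

Clear is Gärtner's algorithm [5], which builds on Kalai [10] and Matoušek, Sharir and Welzl [11]; see also Hansen and Zwick [9]. Our only change is to draw $i$ in advance, so that no earlier base is revisited. The ratio test is that of Goldfarb and Idnani [8]. The contribution of this paper is the lower bound, which shows that guessing $d^2$ constraints and applying Gärtner's algorithm is optimal among pivot rules, up to the constant in the exponent.

Clarkson's sampling methods [3] are fast when every subproblem has few active constraints. Theorem 1 shows that, for pivot rules, it is not enough that the full problem has few.

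Disser and Mosis [4], and Bach, Disser, Huiberts and Mosis [1], prove exponential bounds for all pivot rules of the active-set method. Their objectives are explicit, but they are not concave.

Baligács, Disser and Mosis [2] prove that finding the sink of an acyclic unique sink orientation of the $m$-cube takes $m^{\Omega(\log m)}$ randomized queries. Their queries are unrestricted but return signs only, and their orientations are not claimed to come from concave programs. Neither result contains the other. They also use hidden random sets, thresholds and recursive replacement. Our overlay is analogous to the replacement of a face by Schurr and Szabó [12], on which they build.

We know of no earlier lower bound for all pivot rules on concave programs in which the exponent of $m$ is proportional to $d$.

## 5. DISCUSSION

Both lower bounds also hold for *primal* pivot rules, which heed optimality alarms only at feasible points. In Theorem 1 the start is then $S^o=M$, with $d(M)\le d$. This follows from the last assertion of Proposition 4.

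Restrictions on the strategy are essential. In the examples for Theorem 1, a single trial of $M$ displays $A$, so nothing is proved about arbitrary algorithms. Geoffrion's enumeration violates (R1), as does any rule which tries several neighbors before moving. His strategy of heeding a random alarm violates (R2), unless optimality alarms are given priority. Our objectives are badly conditioned and not quadratic, so the bounds do not apply to quadratic programming.

The constants are far apart. For fixed $d\ge6$ the proofs give

$$N(m,d)=\Omega\big(m^{\lfloor(d-1)/5\rfloor/16}\big)\quad\text{and}\quad N(m,d)=O(m^{d+2}).$$

The exact coefficient of $d$ remains open, as does the question whether $m^{\Omega(d)}$ trials are needed when earlier trial sets may be revisited.

## APPENDIX

**Lemma 1.** *The three constructions of section 2.1 yield schemes. If $I$ and $J$ both avoid $P$, or are both capped at $c$, so is $I[Z,J]$. In a scheme capped at $c$, once a loose walk has a closure of size at least $c$, its idle sets are empty from then on and its sets form a chain.*

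*Proof.* The blank scheme is trivial, as is (S1) at any set whose idle set is empty.

In $\Pi(D,\kappa)$, sets agreeing outside $D$ have the same $G\cup D$, which gives (S1). For (S2), a new index outside $D$ raises the first component of the value. If all new indices lie in $D$, both idle sets must be empty, and the second component rises.

For (S1) in an overlay, let $G'$ agree with $G$ outside $D(G)\ne\emptyset$. If $G\in Z$, then $G'\supseteq B_J(G)\in Z$. If $G\notin Z$, then $G'\subseteq C_I(G)\notin Z$. In either case (S1) is inherited.

Property (S2) is clear if $G'\in Z$. Otherwise both sets lie off $Z$, and $V_I$ rises unless $G'\subseteq C_I(G)$. In that last case both idle sets have been emptied, and the last component rises.

The remaining assertions follow directly from the definitions. ∎

For a family $\mathcal C$ of sets define

$$\mu(\mathcal C)=\mathbb E\max_{C\in\mathcal C}(1+\gamma)^{|R\cap C|},\qquad\mu(\emptyset)=0,$$

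where $R$ contains each index independently with probability $1/K$. This quantity is subadditive, and does not increase when members are removed or replaced by subsets. A chain whose largest member has size $\sigma$ has $\mu=\omega(\sigma)$. We say that $\mathcal C$ *touches* a gate if some member lies in its zone $Z_0$.

Since $\omega(K)\ge1+\gamma$, the ceilings of a gate of band $j$ satisfy

$$\sum_{i=1}^L\omega(\kappa_i)\le(r^2+1)\,\omega(c_j). \tag{2}$$

**Lemma 2.** *A fixed nonempty family $\mathcal C$ touches a gate of band $j$ with probability $\varepsilon_j(\mu(\mathcal C)-1)$.*

*Proof.* We have $\Pr(\tau\le y)=\varepsilon_j((1+\gamma)^y-1)$. Put $y=\max_C|R\cap C|$ and average over $R$. ∎

**Proposition 1.** *For any loose walk in $I_j$, the closures of size less than $c_j$ have $\mathbb E\mu\le4\omega(c_j)$. The same holds for $\Sigma_t(P)$ with $c(t)$ in place of $c_j$.*

*Proof.* We use induction on $t$, and within it on $j$. In a blank scheme the closures form a chain, and the claim is immediate.

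For a random scheme $I$ capped at $c_j$, let $\xi(I)$ be the supremum, over loose walks, of the expected $\mu$ of the closures of size less than $c_j$. By induction and Lemma 1,

$$\xi(I_{j-1})\le4\omega(c_{j-1})+\omega(c_j)\le2\omega(c_j).$$

Overlay one independent gate of band $j$ on $I$, and consider a loose walk in the result.

*Before entry into $Z_0$.* Given the gate, this part is a loose walk in $I$. Each of its closures of size less than $c_j$ lies in a corresponding closure of $I$, which also has size less than $c_j$ because $I$ is capped. This part contributes at most $\xi(I)$.

*The chance of entry.* The walk agrees with the one made when the gate is inactive, up to the first set whose closure in $I$ lies in $Z_0$. If that closure has size at least $c_j$, so do all later sets, and they contribute nothing. By Lemma 2, the part inside $Z_0$ therefore contributes with probability at most $\varepsilon_j\xi(I)$.

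*After entry.* The walk stays in $Z_0$, and its layer number never decreases. In layer $i$ the sets $G\cup D_i$ increase. The closures before the ceiling takes effect form one chain, and those afterwards form another. So the closures of size less than $\kappa_i$ contribute at most $2\omega(\kappa_i)$.

Once a set in layer $i$ has size at least $\kappa_i$, nothing is deleted in that layer or any later one. All such sets form one chain and contribute at most $\omega(c_j)$.

The inner scheme has no influence until it is reached. Conditionally on everything else, it contributes at most $4\omega(c_0)+\omega(c_j)$ in expectation, by induction and Lemma 1. By (2), the conditional total after entry is at most $3r^2\omega(c_j)$.

Each gate thus multiplies $\xi$ by at most $1+3r^2\varepsilon_j\omega(c_j)=1+3\cdot2^{-m}/r$. The whole band multiplies it by at most $\exp(3/r)\le2$. ∎

**Lemma 3.** *Let $|P|\le(\ell-t)p+2$. Fix $S=S'+h_0$, where $h_0\notin S'$ and $c_{j-1}<|S|\le c_j-v$. Condition a gate of band $j$ on $S\in Z_0$ and $S'\notin Z_0$. Then, with probability at least $1/2$, all of the following hold for a given walk in $J_1$ from $S$:*

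- *no ceiling takes effect in any layer;*
- *the inner scheme is reached at a set of size at most $c(t-1)-LK/2$;*
- *$|R\cup R_1\cup\dots\cup R_L|\le p$.*

*Proof.* The condition says that $h_0\in R$ and $\tau=|R\cap S|$. It weights the law of $R$ by $(1+\gamma)^{|R\cap S'|}$. Memberships in $R$ therefore remain independent, with probability at most $2/K$ on $S'$ and exactly $1/K$ outside $S$. Labels and marks are unaffected. We exclude three events, each of probability at most $1/10$.

(a) The mean of $|R\cup R_1\cup\dots\cup R_L|$ is at most $1+3m/K\le p/10$. By Markov's inequality it exceeds $p$ with probability at most $1/10$.

(b) Given $R$ with $|R|\le p$, we have $|S\setminus(P\cup R)|\ge s/4$ by (1). Hence $|S\cap D_i|$ is binomial with mean at least $8K$. Also $|D_i|$ is dominated by a binomial whose mean $32Km/s$ lies between $64rK$ and $96rK$. By Chebyshev's inequality, each of the bounds

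$$|S\cap D_i|\ge4K,\qquad|D_i|\le v/4$$

fails with probability at most $1/(2K)$. Some such bound fails with probability at most $L/K\le1/10$.

(c) Follow the walk as long as no ceiling takes effect. In layer $i$ it deletes all its members of $D_i$, and has exactly $\tau+i-1$ members in $R\cup R_1\cup\dots\cup R_{i-1}$. It leaves the layer upon adding one more member of this union, which we call a *hit*. It then contains no member of $R_i$, so it cannot skip the next layer.

Given the past and $D_1,\dots,D_i$, each index $h$ added in layer $i$ is a hit with probability at least $1/K$. There are two cases.

- If $h$ lies in an earlier $D_{i'}$, it is being added for the first time since layer $i'$, and its mark has not yet had any effect.
- Otherwise $h$ has not belonged to any set of the walk, including $S$. All that is known of it is that $h\notin D_1\cup\dots\cup D_i$, and this can only raise the probability that $h\in R$.

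Let $X_i$ be the number of additions up to the $i$-th hit. If a ceiling takes effect, complete the sequence with fictitious independent attempts of success probability $1/K$. A geometric variable $Y$ of mean $K$ has $\mathbb E\exp(Y/(2K))\le2$, so $\mathbb E\exp(X_i/(2K))\le2^i$. Consequently

$$\Pr(X_i>3Ki+v/2\text{ for some }i)\le\exp(-v/(4K))\sum_{i\ge1}2^i\exp(-3i/2)<1/10.$$

Outside these three events, induction along the walk shows that every set $G$ in layer $i$ satisfies

$$|G\cup D_i|\le(c_j-v)-4K(i-1)+(3Ki+v/2)+v/4=\kappa_i+3K-v/4<\kappa_i.$$

So no ceiling takes effect. The inner scheme is reached at a set of size at most

$$c_j-v-4KL+3KL+v/2\le c(t)-LK=c(t-1)-LK/2.\qquad∎$$

**Proposition 2.** *Let $|P|\le(\ell-t)p+2$, and consider a walk in $\Sigma_t(P)$ from a fixed set of size at most $c(t)-LK/2$. Let $T$ be the number of sets in its longest initial segment whose closures have $\mu\le2r^2\omega(c(t))$. Then*

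$$\mathbb E\min(T,q^t)\ge r^t.$$

*Proof.* For $t=0$ we have $T\ge1$. Let $t\ge1$ and fix a band $j$.

*The approach to band $j$.* Let $W$ be the walk made when all gates of bands $j,\dots,q$ are made inactive. It depends only on $I_{j-1}$. Let $\mathcal C$ be the family of its closures of size less than $c_{j-1}$. By Proposition 1, with probability at least $1/2$,

$$\mu(\mathcal C)\le8\omega(c_{j-1}).$$

Fix such an $I_{j-1}$. The walk starts with at most $c_0$ indices and adds one at a time. By Lemma 1, it therefore ends by running through a chain of sets $S_\sigma$ of sizes $\sigma=c_{j-1},\dots,m$, all with empty idle sets.

*One gate.* For a gate $\Gamma$ of band $j$, let $W_\Gamma$ be the walk made when $\Gamma$ alone is restored. Say that $\Gamma$ *succeeds* if the following hold:

1. The first $S_\sigma$ in its zone has $c_{j-1}<\sigma\le c_{j-1}+v$.
2. When the rule is continued from that point of $W$ with answers from $J_1$, the conclusions of Lemma 3 hold. (The rule is defined arbitrarily on histories that cannot occur.)
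3. The family $\mathcal C$ does not touch $\Gamma$.

By Lemma 2, condition 1 has probability $\varepsilon_j(w-1)\omega(c_{j-1})$, and condition 3 fails with probability at most $8\varepsilon_j\omega(c_{j-1})$. By Lemma 3, success has probability at least

$$\varepsilon_j\,\omega(c_{j-1})\Big(\frac{w-1}2-8\Big)\ge\frac{2^{-m}}{4wr^3}. \tag{3}$$

On success, $W_\Gamma$ follows $W$ to $S_\sigma$, passes the layers, and continues as a walk in the inner scheme. Success is determined before the inner scheme is drawn, so the induction hypothesis applies. Let $T_\Gamma$ be the minimum of $q^{t-1}$ and the quantity $T$ of the inner walk. Its conditional mean is at least $r^{t-1}$.

By (2), the closures of $W_\Gamma$, through the first $T_\Gamma$ inner sets, have

$$\mu\le8\omega(c_{j-1})+\omega(c_j)+(r^2+1)\omega(c_j)+2r^2\omega(c_0)\le2r^2\omega(c_j). \tag{4}$$

*Restoring the other gates.* The other gates of bands $j,\dots,q$ are independent of $W_\Gamma$. By Lemma 2, the closures in (4) touch one of them with probability at most

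$$2r^2\omega(c_j)\sum_{j'\ge j}2^m\varepsilon_{j'}\le4/r\le1/2.$$

If $\Gamma$ succeeds and none of them is touched, the true walk coincides with $W_\Gamma$ throughout this segment. We then *credit* its first $T_\Gamma$ inner sets to $\Gamma$. By (4), all of them are counted in $T$.

*Counting.* A credited set lies in the zone of its own gate. Neither it nor any earlier set lies in the zone of another gate of the same or a later band. Hence no set is credited twice, and at most one gate in each band receives credit. The total credit is therefore at most $\min(T,q^t)$. By (3), its mean is at least

$$q\cdot\frac12\cdot2^m\cdot\frac{2^{-m}}{4wr^3}\cdot\frac12\cdot r^{t-1}=\frac{r^{t+1}}{16w}\ge r^t.\qquad∎$$

**Proposition 3.** *Let $\ell\ge1$, $r\ge10^6$ and $m\ge\ell^2r^{16}$. In each of the following situations there is a random scheme, with a unique set $A$ free of alarms, in which every walk visits at least $r^\ell/2$ sets on average.*

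*(a) The walk starts at $\emptyset$, and $|A|=5\ell+1$.*

*(b) The walk starts at the base $S^o=\{1,\dots,m-2\}$, and $A$ is $S^o$ plus one index.*

*Proof.* To *plant* $A$ in $I$ is to form $I[\{G\supseteq A\},\Pi(M\setminus A,\infty)]$. In the result, only supersets of $A$ have closure $M$, and $A$ is the only set free of alarms.

The closures counted by $T$ in $\Sigma_\ell$ satisfy $\omega(|C|)\le2r^2\omega(s)<\omega(2s)$, because $\omega(s)\ge w^{2q}$. Thus $|C|\le m/r$.

(a) Plant an independent uniformly random set of size $5\ell+1$ in $\Sigma_\ell(\emptyset)$. Consider the first $\min(T,q^\ell)$ closures of the walk made when the planted zone is replaced by the empty zone. The conditional probability that one of them contains $A$ is at most $r^{5\ell}r^{-5\ell-1}\le1/2$. If none does, the true walk has the same initial segment. Apply Proposition 2.

(b) Put $P=\{m-1,m\}$ and

$$J=\Pi(S^o,\infty)[\{G\supseteq P\},\Sigma_\ell(P)].$$

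Overlay $J$ on the blank scheme, on the zone of sets meeting $P$. Then plant $A=S^o+h$, with $h$ uniform in $P$.

The alarms of $S^o$ are the two members of $P$, and its value does not depend on $h$. With probability $1/2$ the walk adds the wrong one. All of $S^o$ is then deleted, and the next set of the walk is $P$. From there it is a walk in $\Sigma_\ell(P)$, whose first $T$ closures are too small to contain $A$. Apply Proposition 2. ∎

**Proposition 4.** *Fix a finite ordered set of values. For every scheme with these values there is an infinitely differentiable, strongly concave $f$ on $\mathbb R^m$ such that, for the constraints $x\ge0$ and every $S$:*

- *the optimality alarms are $S\cap D(S)$, and the multipliers on $B(S)$ are positive;*
- *the feasibility alarms are $M\setminus C(S)$;*
- *$x^S$ and the germ of $f$ at $x^S$ depend only on $S$, $D(S)$ and $V(S)$.*

*There is also such an $f$ for which the trial of $M\setminus S$ has feasibility alarms $S\cap D(S)$ and optimality alarms $M\setminus C(S)$, and again reveals only $D(S)$ and $V(S)$.*

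*Proof.* Put $\delta=1/(2m)$ and define vectors $y^S,z^S$ as follows.

| Index in | $B(S)$ | $S\cap D(S)$ | $D(S)\setminus S$ | $M\setminus C(S)$ |
|---|---|---|---|---|
| $y^S$ | $1$ | $-\delta$ | $0$ | $0$ |
| $z^S$ | $0$ | $0$ | $\delta$ | $-1$ |

Let $\rho(S)\ge0$ be the position of $(V(S),|S|)$ in the lexicographic order of all possible pairs. We claim that

$$y^S\cdot z^{S'}\le-\delta^2\quad\text{whenever } S'\ne S\text{ and }\rho(S')\le\rho(S). \tag{5}$$

If $B(S)\not\subseteq C(S')$, one term of the product is $-1$ and every other is at most $\delta$. The sum is then at most $-1/2$.

Otherwise $V(S)=V(B(S))\le V(C(S'))=V(S')\le V(S)$. By (S2), $B(S)\subseteq C(S')\subseteq C(S)$. By (S1), $S$ and $S'$ then have the same idle set and agree outside it. Since $|S'|\le|S|$, the set $S\setminus S'$ is not empty, and the product equals $-\delta^2|S\setminus S'|$. This proves (5).

Put $\Lambda=4(1+m\delta^{-2})$ and

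$$g_S(x)=-\Lambda^{\rho(S)}(1+\delta^{-2}y^S\cdot x)-\frac{\|x-z^S\|^2}{16m}.$$

Then $g_{S'}(z^{S'})=-\Lambda^{\rho(S')}$. Let $S\ne S'$.

- If $\rho(S)\ge\rho(S')$, then (5) gives $g_S(z^{S'})\ge-1/4$.
- If $\rho(S)<\rho(S')$, then $g_S(z^{S'})\ge-\Lambda^{\rho(S')}/4-1/4$.

Hence the strongly concave function $\min_Sg_S$ coincides with $g_{S'}$ near $z^{S'}$.

Let $f$ be its convolution with a smooth symmetric probability density of sufficiently small support. One density serves for all of the finitely many schemes. Then $f$ is smooth and strongly concave, and near $z^S$ it equals $g_S$ minus a fixed constant. Therefore $x^S=z^S$ and $u^S=\Lambda^{\rho(S)}\delta^{-2}y^S$, as required.

For the last assertion, exchange $y$ and $z$ and reverse the order of the possible pairs. This preserves (5), and the same construction applies. ∎

**Lemma 4.** *From a base $B$ with a feasibility alarm $h$, a pivot rule can reach, in at most $m+1$ trials, a base $B'\subseteq B+h$ with $f(x^{B'})<f(x^B)$.*

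*Proof.* The function $\varphi(u)=\sup_x[f(x)+\sum u_i(a_ix+b_i)]$ is convex. For $u$ supported in $S$ we have $\varphi(u)\ge f(x^S)=\varphi(u^S)$.

Start with $S=B+h$ and $u=u^B$. While $u^S\not\ge0$, move $u$ toward $u^S$ as far as nonnegativity permits, and delete one index with $u_i=0>u^S_i$. This never increases $\varphi(u)$.

As long as $u=u^B$ and $h\in S$, we have $x^{S-h}=x^B$. This point violates $h$, so $f(x^S)<f(x^B)$. Since

$$f(x^S)=\varphi(u^S)\ge f(x^B)+u_h^S(a_hx^B+b_h),$$

it follows that $u_h^S>0$, and $h$ is not deleted. Thus either the process stops at such an $S$, or the first nonzero move strictly lowers $\varphi$. In both cases $f(x^{B'})<f(x^B)$. ∎

**Proposition 5.** *From any base, Clear($F$) takes $\exp(O(\sqrt{|F|}))$ steps in expectation.*

*Proof.* Let $U$ be the union of $F$ and the current base $B$. It does not change until the call is cut off. Let $\psi(U')$ be the maximum of $f$ subject to the inequalities in $U'$, so that $\psi(B)=f(x^B)$.

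Call $h\in F$ *dispensable* if $\psi(U-h)\le f(x^B)$. Every member of $F$ missing from $B$ is dispensable. By Lemma 4, an index which ceases to be dispensable never becomes so again.

Count the rounds of the call and, recursively, of the calls made in instruction 3. Suppose that $\lambda$ indices are dispensable at the start of a round. If $\lambda=0$, that round is the last and makes no such call. Otherwise Clear($F-h$) starts with at most $\lambda-1$ dispensable indices.

If Clear($F-h$) is cut off, so is Clear($F$). If it ends normally, then $f(x^B)=\psi(U-h)$. After the step with $h$, no $h'$ with $\psi(U-h')\ge\psi(U-h)$ is dispensable.

We may imagine that instruction 2 is first run with $i=\lceil|F|/2\rceil$, and that the actual $i$ is drawn afterwards. The resulting list has at most $\lambda$ entries, and each is chosen with probability at most $2/|F|\le2/\lambda$. If the chosen entry has the $j$-th largest value of $\psi(U-h)$ in the list, the next round starts with at most $\lambda-j$ dispensable indices.

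By induction, the expected number of rounds is therefore at most the increasing function $\theta(\lambda)$ given by

$$\theta(0)=1,\qquad\theta(\lambda)=1+\theta(\lambda-1)+\frac2\lambda\sum_{j<\lambda}\theta(j).$$

Substitution verifies that

$$\theta(\lambda)=\frac32\sum_i\binom\lambda i\frac{2^i}{i!}-\frac12\le\frac32\sum_i\frac{(2\lambda)^i}{(i!)^2}\le\frac32\exp\sqrt{8\lambda}.$$

Let $H(\nu)$ be the worst expected number of steps when $|F|\le\nu$, so that $H(0)=0$. Each round takes at most one step itself. In instruction 2 it makes at most $\nu$ calls, on sets of size at most $\nu/2$. Hence

$$H(\nu)\le\tfrac32\exp(\sqrt{8\nu})\,\big(1+\nu H(\lfloor\nu/2\rfloor)\big),$$

which gives $H(\nu)=\exp(O(\sqrt\nu))$. ∎

**Proof of Theorem 1.** Put $y=2m/k^2\ge2$.

*Lower bound.* Let $\ell=\lfloor10^{-48}k\rfloor$. If $\ell\ge1$, put $r=\lfloor(m/\ell^2)^{1/16}\rfloor$. Then $r\ge10^6$, $r/2\ge y^{1/16}$ and $5\ell+1\le d$. Propositions 3(a) and 4, with section 3, give

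$$N(m,d)\ge r^\ell/2\ge y^{\ell/16},$$

and $\ell\ge10^{-48}k/2$.

If $\ell=0$, then $k$ is bounded. Planting one random index in the blank scheme gives $N(m,d)\ge(m+3)/2\ge y^{1/2}$.

*Upper bound.* For $d>\sqrt m$, Clear($M$) is never cut off and takes $\exp(O(\sqrt m))$ expected trials.

Let $d\le\sqrt m$. For each $F$ there are at most $m+1$ calls, since a deleted index outside $F$ does not return while $F$ is in use. Suppose that $F\supseteq A$. The final base $B$ then satisfies the constraints in $A$, and $f(x^B)\ge\psi(M)=\psi(A)$. By uniqueness of the maximizer, $x^B$ solves (P), so $B$ is valid.

The probability that $F\supseteq A$ is at least $\binom{d^2}{d}/\binom md\ge(d^2/(em))^d$. The expected number of trials is therefore at most

$$1+(m+1)^2H(d^2)\,(em/d^2)^d=y^{O(d)},$$

where we have used $m\le d^2y\le y^{3d}$. ∎

**Proof of Theorem 2.** The upper bound is attained by Clear($M$). For the lower bound, apply Propositions 3(b) and 4, with section 3, taking $r=10^6$ and $\ell=\lfloor10^{-48}\sqrt m\rfloor$ for large $m$. The bound for enumeration is the case $d=1$ of Geoffrion's result. ∎
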